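# Cascades of seminorms characterise robust incremental stability of switched systems with prescribed switching averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and di Bernardo proved that a switched Carathéodory system is incrementally exponentially stable if its matrix measures and the logarithms of the transaction coefficients between multiple norms have a negative time average. We weaken this condition until it becomes necessary. The norm is replaced by a finite cascade of state-dependent seminorms, each with its own averaged inequality. For finitely many $C^1$ modes on a robustly invariant compact convex set, such a cascade exists if and only if solutions converge exponentially under every signal with the prescribed switching averages and every small additive input that tends to zero. No convergence rate is lost, and an example shows that the inputs cannot be omitted. For bounded Jacobians and arbitrary inputs, state-independent norms on the irreducible diagonal blocks of the Jacobian give a necessary and sufficient condition.

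## 1 Introduction

Contraction analysis deduces the convergence of solutions towards one another from infinitesimal information (Lohmiller and Slotine, 1998; Forni and Sepulchre, 2014). A single norm rarely suits all the modes of a switched system. Theorem 1 of Lu and di Bernardo (2016) therefore lets the norm change with time. If $\alpha(t)$ bounds the switched matrix measure of the Jacobian and the $j$-th jump of the norm costs a factor $\beta_j$, it suffices that $\int\alpha\,dt+\sum\log\beta_j$ decrease linearly. With one norm per mode, this test uses only the time spent in each mode and the number of switches of each kind.

Yin, Jayawardhana and Trenn (2023) reduced contraction to stability of the variational system and gave sufficient conditions in terms of mode-dependent average dwell times. A recent preprint (arXiv:2512.16338) obtains sufficient conditions when no mode is contracting, using seminorms attached to invariant subspaces. Converse results are available for the stability of an equilibrium. Wirth (2005) covers linear systems with a strict dwell time. For the average dwell time of Hespanha and Morse (1999), Della Rossa and Tanwani (2024) show that multiple Lyapunov functions are equivalent to a tailored stability notion. That notion is a bound, required of all signals, in which each switch already carries a fixed cost.

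These results leave a basic question open. If a system is incrementally stable for all signals with given averages, can this always be proved by averaged inequalities for multiple norms? The existing conditions cannot do so even for scalar systems, as Section 6 shows.

Our aim is to give a condition that can. Theorem 1 extends the theorem of Lu and di Bernardo to a *cascade* of seminorms, which may vanish in some directions and on parts of the state space. Theorem 2, the main result, is a converse for finitely many modes on a robustly invariant compact convex set. It constructs a cascade from exponential convergence under small vanishing inputs, with no uniformity assumed over signals or inputs. Theorem 3 treats bounded Jacobians and arbitrary inputs. In that setting the original finite-mode condition is itself necessary whenever the Jacobians have no common nontrivial invariant subspace. For affine modes the inputs play no role in Theorem 3.

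Several ingredients are borrowed. Cascades are vector Lyapunov functions in the sense of Bellman (1962); see also Russo, di Bernardo and Sontag (2013). The decomposition into recurrent and transient regions follows Conley (1978) and Colonius and Kliemann (2000), and convexity of growth rates on recurrent components appears in Colonius, Fabbri and Johnson (2007). The gluing of irreducible matrix products, combined with convex duality, is used by Feng (2009). Norms defined by suprema go back to Rota and Strang (1960). Smoothing within a robustness margin is standard in converse Lyapunov theory (Clarke, Ledyaev and Stern, 1998).

## 2 Preliminaries

Consider

$$\dot x=f(x,r(t))+u(t),\qquad x\in\mathbb R^n,\quad t\ge0. \tag{1}$$

The switching signal $r$ and the input $u$ are piecewise continuous and right-continuous, with finitely many discontinuities in bounded intervals. The solutions being compared share the same $r$ and $u$. We write $\phi(t;t_0,x)$ for the flow, $A(x,r)=\partial f/\partial x$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for its operator norm. We assume throughout:

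- $\mathcal H_1$: $f$ and $A$ are continuous on $\mathbb R^n\times\mathbb R$.
- $\mathcal H_2$: For the signals and inputs under consideration, solutions starting in a set $C$ exist for all later times and remain in $C$. The set $C$ is $\kappa$-reachable: any $x,y\in C$ are joined by a $C^1$ curve $[0,1]\to C$ of speed at most $\kappa|x-y|$.

**Definition 1.** System (1) is *incrementally exponentially asymptotically stable* ($\delta$EAS) in $C$ with rate $c>0$ if for every $t_0$ there is $H$ such that

$$|\phi(t;t_0,x)-\phi(t;t_0,y)|\le He^{-c(t-t_0)}|x-y|,\qquad x,y\in C,\ t\ge t_0 .$$

It is $\delta$UEAS if $H$ does not depend on $t_0$.

The converse results start from a weaker property. For a bounded set $B\subset C$, put

$$\lambda(B)=\limsup_{t\to\infty}\frac1t\log\operatorname{diam}\phi(t;0,B).$$

Definition 1 implies $\lambda(B)\le-c$. The definition used by Lu and di Bernardo, which allows nonlinear dependence on $|x-y|$, also implies $\lambda(B)<0$.

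## 3 Cascades of seminorms and general contraction analysis

Fix $r$, $u$ and instants $0=\tilde t_0<\tilde t_1<\cdots\to\infty$. Let $V^i(t,x,v)$, $i=1,\dots,N$, be seminorms in $v$. We assume that on each $[\tilde t_j,\tilde t_{j+1})$ they are continuous, extend continuously to the closed interval, and are locally Lipschitz in $(x,v)$ uniformly in $t$. With $g=f(x,r(t))+u(t)$ and $A=A(x,r(t))$, put

$$\dot V^i(t,x,v)=\limsup_{h\to0+}\frac{V^i(t+h,x+hg,v+hAv)-V^i(t,x,v)}{h}.$$

**Definition 2.** The $V^i$ form a *cascade* if there are locally integrable real functions $\alpha^i$ and constants $\beta^i_j>0$, $M\ge0$, $Q\ge1$ such that, for all $x\in C$ and all $v$,

$$Q^{-1}|v|\le\sum_{i=1}^NV^i(t,x,v)\le Q|v|, \tag{2}$$

$$\dot V^i\le\alpha^i(t)V^i+M\sum_{i'<i}V^{i'}\qquad(t\notin\{\tilde t_j\}), \tag{3}$$

$$V^i(\tilde t_j,x,v)\le\beta^i_jV^i(\tilde t_j-,x,v)\qquad(j\geq1). \tag{4}$$

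We call $i$ the *level*. Define

$$a^i(s,t)=\int_s^t\alpha^i(\tau)\,d\tau+\sum_{s<\tilde t_j\le t}\log\beta^i_j,\qquad 
E(t_0,t)=\sup_{t_0=s_0\le\cdots\le s_N=t}\ \sum_{i=1}^Na^i(s_{i-1},s_i).$$

Coppel's inequality then takes the following form.

**Lemma 1.** *Let $x(t)$ be a solution in $C$ and let $\dot v=A(x(t),r(t))v$. For a cascade, put $Y_i(t)=\sum_{i'\le i}V^{i'}(t,x(t),v(t))$. Then*

$$Y_i(t)\le(1+M(t-t_0))^{i-1}e^{E(t_0,t)}Y_i(t_0).$$

**Proof.** Let $y_i=V^i(t,x(t),v(t))$ and $Y_0=0$. Between jumps, $y_i$ is continuous. By (3) and the Lipschitz property, its upper right Dini derivative is at most $\alpha^iy_i+MY_{i-1}$. This bound is finite and integrable, so its integral bounds every increment of $y_i$ (Saks, 1937, Chapter VI). An integrating factor and (4) give

$$y_i(t)\le e^{a^i(t_0,t)}y_i(t_0)+M\int_{t_0}^te^{a^i(s,t)}Y_{i-1}(s)\,ds .$$

Define $E_i(t)$ as $E(t_0,t)$, using only the first $i$ levels. Then $E_i(t)\le E(t_0,t)$, and $E_i(t)\ge E_{i-1}(s)+a^i(s,t)$ for $s\in[t_0,t]$. We prove the claim with $E_i$ in place of $E$. For $i=1$ it is the last display. If it holds for $i-1$, then, with $T=t-t_0$,

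$$Y_i(t)\le e^{E_i(t)}\left[y_i(t_0)+(1+MT)(1+MT)^{i-2}Y_{i-1}(t_0)\right],$$

which proves it for $i$. ∎

**Theorem 1.** *Suppose that (1) admits a cascade and that $c>0$. If for every $t_0$*

$$E(t_0,t_0+T)\le-cT\quad\text{for all sufficiently large }T, \tag{5}$$

*then (1) is $\delta$EAS in $C$ with every rate below $c$, and with rate $c$ when $N=1$. If $E(t_0,t_0+T)+cT$ is bounded above over all $t_0,T\ge0$, it is $\delta$UEAS with the same rates.*

**Proof.** Lemma 1 and (2) give

$$\left\|\frac{\partial\phi}{\partial x}(t_0+T;t_0,x)\right\|\le Q^2(1+MT)^{N-1}e^{E(t_0,t_0+T)},\qquad x\in C.$$

Integrate along the curve provided by $\mathcal H_2$, and note that $E$ is bounded on bounded intervals. ∎

**Remark 1.** Let $N=1$, $u=0$ and $V^1=|v|_{\chi(t)}$, with norms that are continuous between jumps. Then $\dot V^1\le\nu_{\chi(t)}(A)V^1$, where $\nu_{\chi(t)}$ is the switched matrix measure of Lu and di Bernardo, and (5) is their averaged inequality. Their criterion is thus the case of one state-independent level.

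## 4 Staircase switching with prescribed averages

From now on we assume:

- $\mathcal H_3$: $r$ takes values in $\{1,\dots,K\}$.

Let $\mathcal T_k(s,t)$ be the time spent in mode $k$ during $(s,t]$. For $k\ne l$, let $\mathcal N_{kl}(s,t)$ be the number of switches from $k$ to $l$ in that interval. Collect these quantities in a vector $S(s,t)\in\mathbb R^{K^2}$.

Fix a nonempty compact convex set $\Sigma$ of nonnegative vectors $\sigma=(p_k,q_{kl})$ with $\sum_kp_k=1$. Its elements are the permitted time fractions and switching frequencies. Using the $1$-norm on $\mathbb R^{K^2}$, put

$$\Delta(s,t)=\operatorname{dist}\big(S(s,t),(t-s)\Sigma\big).$$

We call $r$ a *$\Sigma$-signal* if $\sup_{0\le s\le t\le T}\Delta(s,t)=o(T)$ as $T\to\infty$.

Every signal for which $S(0,T)/T$ converges to a point of $\Sigma$ is a $\Sigma$-signal. A signal has *average dwell time* $\tau>0$ if $\sum\mathcal N_{kl}(s,t)\le N_0+(t-s)/\tau$ for some $N_0$ and all $s\le t$. Such a signal has bounded $\Delta$ for $\Sigma_\tau=\{\sigma:\sum q_{kl}\le1/\tau\}$.

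**Definition 3.** A *modal cascade with margin $\rho\ge0$* consists of locally Lipschitz functions $V^i_k(x,v)$, seminorms in $v$, and constants $\alpha^i_k$, $\beta^i_{kl}>0$, $M$, $Q$ with the following properties. Condition (2) holds in each mode, and for $x\in C$, $|u|\le\rho$ and $k\ne l$,

$$\dot V^i_k\le\alpha^i_kV^i_k+M\sum_{i'<i}V^{i'}_k,\qquad V^i_l\le\beta^i_{kl}V^i_k. \tag{6}$$

Here $\dot V^i_k$ is computed in mode $k$ with input $u$. With $a^i=(\alpha^i_k,\log\beta^i_{kl})$, the *rate* of the cascade is

$$c_*=-\max_i\max_{\sigma\in\Sigma}\langle a^i,\sigma\rangle,\qquad 
\langle a^i,\sigma\rangle=\sum_k\alpha^i_kp_k+\sum_{k\ne l}q_{kl}\log\beta^i_{kl}.$$

These seminorms depend only on the current state and mode. They involve no clock and no memory of the signal.

**Corollary 1.** *Suppose that there is a modal cascade with margin $\rho$ and rate $c_*>0$. Then, for every $\Sigma$-signal and every input with $\sup|u|\le\rho$, system (1) is $\delta$EAS with every rate below $c_*$. It is $\delta$UEAS if $\Delta$ is bounded.*

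**Proof.** The functions $V^i_{r(t)}$ form a cascade with $a^i(s,t)=\langle a^i,S(s,t)\rangle$. Hence

$$E(t_0,t)\le-c_*(t-t_0)+N\max_i|a^i|_\infty\sup_{0\le s\le s'\le t}\Delta(s,s'),$$

and Theorem 1 applies. ∎

## 5 Necessity of the conditions

We first study growth along closed controlled trajectories. Let $\Omega$ be open and convex, with $\|A(x,k)\|\le L$ on $\Omega$, and let $\theta\in(0,\infty]$.

An *$(\Omega,\theta)$-path* $\gamma$ is a continuous piecewise $C^1$ curve $x:[0,T]\to\Omega$, $T>0$, together with a staircase signal, whose input $u=\dot x-f(x,r)$ satisfies $\sup|u|<\theta$. We write $T(\gamma)$ for its duration, $S(\gamma)$ for its vector of times and switch counts, and $\Phi(\gamma)$ for the transition matrix of $\dot v=A(x(t),r(t))v$. Two operations will be used repeatedly.

**Deformation.** Add to the curve the affine function of time with end values $e_0,e_1$. This preserves $S$ and changes $\Phi$ continuously. As long as the curve stays in $\Omega$, the input changes by at most

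$$|e_1-e_0|/T+L\max(|e_0|,|e_1|). \tag{7}$$

The endpoints of a path can therefore be moved independently by small amounts.

**Insertion.** Given a path from $x$, first follow $x+tf(x,k)$ in mode $k$ for a short time $h$. Then follow the path deformed by $e_0=hf(x,k)$, $e_1=0$. The endpoints are unchanged, and $\Phi$ and the occupation times converge to their original values as $h\to0$. A final mode can be inserted in the same way.

Let $x_*$ lie on a closed path. Its *class* $D$ consists of the points that lie on closed paths through $x_*$. It is open and connected, and contains every path whose endpoints belong to it. A *loop* is a path from $x_*$ to $x_*$ that begins and ends in mode $1$. The vector $S$ is additive under concatenation of loops.

Choose a maximal chain of subspaces invariant under all $A(x,k)$ with $x\in D$. It gives an orthogonal decomposition $\mathbb R^n=W_1\oplus\dots\oplus W_{\bar m}$ in which each $F_m=W_m\oplus\dots\oplus W_{\bar m}$ is invariant. We call the $W_m$ the *blocks* of $D$ and denote their orthogonal projectors by $P_m$. The matrices $A^m(x,k)=P_mA(x,k)|_{W_m}$ have no common invariant subspace other than $0$ and $W_m$.

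Fix a block $W=W_m$. For a path in $D$, put $\Psi(\gamma)=P_m\Phi(\gamma)|_W$. This is the transition matrix of $A^m$. It is multiplicative under concatenation, and $\|\Psi(\gamma)^{\pm1}\|\le e^{LT(\gamma)}$.

**Lemma 2.** *There are a finite set $\mathcal F$ of loops and $\kappa_0>0$ such that*

$$\max_{\omega\in\mathcal F}|X\Psi(\omega)w|\ge\kappa_0\|X\|\,|w|$$

*for every linear map $X:W\to W$ and every $w\in W$.*

**Proof.** Let $U\subset W$ be a subspace invariant under all loops. By insertion and passage to the limit, it is invariant under all closed paths at $x_*$. For $y\in D$, put $U(y)=\Psi(\gamma)U$, where $\gamma$ leads from $x_*$ to $y$. This does not depend on $\gamma$, because a fixed return path maps $U(y)$ bijectively onto $U$. Consequently every path in $D$ from $y$ to $y'$ maps $U(y)$ onto $U(y')$.

Fix $y\in D$, a mode $k$ and a number $0<\theta_0<\theta$. For $y'\ne y$ close to $y$, let $h=|y'-y|/\theta_0$. Consider the straight segments from $y-hf(y,k)$ to $y$ and to $y'$, each traversed in time $h$ in mode $k$. Both are paths in $D$, and both have $\Psi=I+hA^m(y,k)+o(h)$. Hence

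$$U(y')=\big(I+o(|y'-y|)\big)U(y).$$

The orthogonal projector onto $U(y)$ thus has derivative zero, and is constant on the connected set $D$. The same segments now show that $A^m(y,k)U\subset U$ for all $y$ and $k$. So $U=0$ or $U=W$.

It follows that, for $w\ne0$, the vectors $\Psi(\omega)w$ span $W$ as $\omega$ ranges over the loops. If $\|X\|=|w|=1$, some loop therefore has $X\Psi(\omega)w\ne0$. Compactness of the set of such pairs completes the proof. ∎

**Lemma 3.** *Let $c\ge0$. At least one of the following statements holds.*

*(I) There is $a\in\mathbb R^{K^2}$ with $\max_\Sigma\langle a,\sigma\rangle<-c$ such that $\|\Psi(\gamma)\|e^{-\langle a,S(\gamma)\rangle}$ is bounded over all loops.*

*(II) For every $\varepsilon>0$ there is a finite set $\mathcal L$ of loops, each with $T\ge1$ and $\operatorname{dist}(S,T\Sigma)\le\varepsilon T$, such that*

$$\text{for every }w\in W\text{, some }\gamma\in\mathcal L\text{ has }\ |\Psi(\gamma)w|\ge2e^{-(c+\varepsilon)T(\gamma)}|w|. \tag{8}$$

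**Proof.** Let

$$Z=\{(S(\gamma),y):\ \gamma\text{ a loop},\ y\le\log\|\Psi(\gamma)\|\}.$$

Let $\mathcal K$ be the closed cone of all limits of $\epsilon_jz_j$ with $z_j\in Z$ and $\epsilon_j\to0+$.

We show that $\mathcal K$ is convex. By Lemma 2, any two loops can be joined through an element of $\mathcal F$ so that the norm of the product is at least $\kappa_0$ times the product of their norms. So there is $b$ such that a sum of $J$ elements of $Z$ lies within distance $Jb$ of $Z$. Given $z,z'\in Z$ and $\epsilon,\epsilon'>0$, apply this to $\lfloor s\epsilon\rfloor z+\lfloor s\epsilon'\rfloor z'$, divide by $s$ and let $s\to\infty$. We obtain

$$\operatorname{dist}(\epsilon z+\epsilon'z',\mathcal K)\le(\epsilon+\epsilon')b .$$

Hence $\mathcal K$ is closed under addition.

Suppose that $(\sigma,-c)\in\mathcal K$ for some $\sigma\in\Sigma$. Since $\sum p_k=1$, there are loops $\gamma_j$ with durations $T_j\to\infty$ such that

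$$S(\gamma_j)/T_j\to\sigma,\qquad\liminf_j T_j^{-1}\log\|\Psi(\gamma_j)\|\ge-c.$$

For large $j$, the loops consisting of an element of $\mathcal F$ followed by $\gamma_j$ satisfy (II), by Lemma 2.

Otherwise the compact convex set $\Sigma\times\{-c\}$ is disjoint from $\mathcal K$. Some functional $\Lambda(S,y)=\langle a,S\rangle-a_0y$ is then negative on that set and nonnegative on $\mathcal K$. Since $(0,-1)\in\mathcal K$, we have $a_0\ge0$.

On $\mathcal K$ we have $S\ge0$ and $y\le L\langle\mathbf 1,S\rangle$. The functional $(L+1)\langle\mathbf 1,S\rangle-y$ is therefore positive on $\mathcal K\setminus\{0\}$. Add a small multiple of it to $\Lambda$ and rescale. Then $a_0=1$, $\Lambda>0$ on $\mathcal K\setminus\{0\}$, and $\max_\Sigma\langle a,\sigma\rangle<-c$.

If $\Lambda(z_j)\to-\infty$ with $z_j\in Z$, any limit point of $z_j/|z_j|$ would be a nonzero element of $\mathcal K$ with $\Lambda\le0$. So $\Lambda$ is bounded below on $Z$, which is (I). ∎

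The next lemma passes from the variational equation to actual pairs of solutions.

**Lemma 4.** *Let a finite set $\mathcal L$ of loops satisfy (8), with $c+\varepsilon>0$. Let $B$ be a bounded neighbourhood of $x_*$ whose solutions exist for all time under all concatenations from $\mathcal L$. Then some infinite concatenation, whose loops end at times $t_j$, gives a signal and an input with*

$$\limsup_j t_j^{-1}\log\operatorname{diam}\phi(t_j;0,B)\ge-c-\varepsilon .$$

**Proof.** Under the signal and input of $\gamma\in\mathcal L$, let $x_*+e$ be carried to $x_*+e'$. The difference between this solution and the loop solves a linear equation whose matrix is the mean of $A$ on the segment between them. For small $e$ these segments lie in $D$, so the matrix is block triangular. As $e\to0$, it converges uniformly to the Jacobian along $\gamma$.

Hence there is $\eta>0$ such that, for all $\gamma\in\mathcal L$ and all $e\in F_m$ with $|e|\le\eta$,

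$$e'\in F_m,\qquad|P_me'-\Psi(\gamma)P_me|\le e^{-(c+\varepsilon)T(\gamma)}|P_me| .$$

By (8), we can choose $\gamma$ so that $|P_me'|\ge e^{-(c+\varepsilon)T(\gamma)}|P_me|$.

Start with $0\ne e\in W$, $|e|\le\eta$, $x_*+e\in B$, and iterate this choice. Whenever $|e'|>\eta$, restart with a new nonzero $e\in W$, $|e|\le\eta$, such that $x_*+e$ lies in the current image of $B$. This is possible because flow maps are open.

If there are infinitely many restarts, the diameter exceeds $\eta$ at infinitely many $t_j$. If there are finitely many, it is eventually at least a positive constant times $e^{-(c+\varepsilon)t_j}$. The claim holds in both cases. ∎

We can now state the main result. The case $\rho=0$ is that of vanishing inputs.

**Theorem 2.** *Suppose that $\mathcal H_{1,3}$ hold. Let $C$ be compact, convex and forward invariant under all signals and all inputs with $\sup|u|\le\bar\rho$. Let $0\le\rho<\bar\rho$ and $c\ge0$. The following are equivalent.*

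*(a) $\lambda(C)<-c$ for every $\Sigma$-signal and every input with $\sup|u|\le\bar\rho$ and $\limsup_{t\to\infty}|u(t)|\le\rho$.*

*(b) There is a modal cascade with margin $\rho'\in(\rho,\bar\rho]$ and rate $c_*>c$.*

*(c) There are $\rho'\in(\rho,\bar\rho]$ and $c'>c$ such that (1) is $\delta$EAS in $C$ with rate $c'$ for every $\Sigma$-signal and every input with $\sup|u|\le\rho'$.*

*The seminorms in (b) can be chosen $C^\infty$ in $x$.*

**Proof.** Corollary 1 shows that (b) implies (c). To obtain (a) from (c), start at a time after which $|u|\le\rho'$.

Assume (a). Write $C_d=\{x:\operatorname{dist}(x,C)<d\}$, and let $L$ bound the Jacobians on $C_1$. Fix $\hat\theta\in(\rho,\bar\rho)$ and $d\in(0,1)$ with $Ld<\bar\rho-\hat\theta$, and put $\Omega=C_d$.

Invariance gives $\xi^\top f(x,k)\le-\bar\rho$ for every outward unit normal $\xi$ at a boundary point $x$ of $C$. Along an $(\Omega,\hat\theta)$-path, the distance to $C$ therefore has derivative at most $-\bar\rho+Ld+\hat\theta<0$ while it is positive. So closed paths lie in $C$, and classes lie in its interior.

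*Step 1: for some $\theta\in(\rho,\hat\theta]$, statement (I) holds for every class of $(\Omega,\theta)$-paths, every base point and every block.*

Suppose not. Lemma 3 then gives $\theta_j\downarrow\rho$, $\varepsilon_j\downarrow0$, base points $x_j$, and sets $\mathcal L_j$ of $(\Omega,\theta_j)$-loops satisfying the conditions of (II) with $\varepsilon_j$. After passing to a subsequence, $x_j$ converges and

$$(1+L)|x_{j+1}-x_j|<\min(d,\bar\rho-\hat\theta).$$

We build a signal and an input in stages. Stage $j$ begins at a time $s_j$, with $s_1=0$, when the solution from $x_1$ is at $x_j$. The set $\phi(s_j;0,C)\subset C$ is a neighbourhood of $x_j$. Follow the concatenation that Lemma 4 provides for this set, up to the end $t$ of a loop at which

$$t\ge j,\qquad t^{-1}\log\operatorname{diam}\phi(t;0,C)\ge-c-2\varepsilon_j,\qquad\varepsilon_{j+1}t\ge\max_{\gamma\in\mathcal L_{j+1}}|S(\gamma)|_1 .$$

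Finish the stage with one more loop from $\mathcal L_j$, deformed to end at $x_{j+1}$.

By (7), the input in stage $j$ is bounded by $\theta_j+(1+L)|x_{j+1}-x_j|$. It therefore satisfies the requirements in (a).

Each loop of stage $j$, deformed or not, has $\operatorname{dist}(S,T\Sigma)\le\varepsilon_jT$. For $j\ge2$ it also has $|S|_1\le\varepsilon_js_j$. A subinterval of $[0,t]$ consists of whole loops and at most two fragments, and $\Delta$ is subadditive because $\Sigma$ is convex. Both the whole loops and the fragments contribute $o(t)$, uniformly over subintervals. So we have built a $\Sigma$-signal with $\lambda(C)\ge-c$, contradicting (a).

*Step 2: an ordered partition.*

Fix $\rho<\rho'<\theta'<\theta$, and call the $(C_{d/2},\theta')$-paths *narrow*. Classes continue to refer to $(\Omega,\theta)$-paths. Choose $\eta>0$ with $4\eta<d$ and $(4+2L)\eta<\theta-\theta'$. By (7), moving each endpoint of a narrow path of duration at least $1$ by at most $2\eta$ gives an $(\Omega,\theta)$-path.

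Cover $C_{d/2}$ by finitely many open balls of diameter $\eta$. For $x\in C_{d/2}$, let $\mathcal I(x)$ be the set of those balls that contain $x$ or can be reached from $x$ by a narrow path. This set can only shrink along narrow paths. By deformation, $\mathcal I(x')\supset\mathcal I(x)$ for $x'$ near $x$.

The *core* of a level set of $\mathcal I$ consists of its points from which a narrow path of duration $1$ ends in the same level set. Split each level set into its core and the remainder. List the nonempty pieces as $O_1,\dots,O_J$ in order of nonincreasing cardinality of $\mathcal I$, with each core before its remainder. They have three properties.

1. *The index of the piece never decreases along a narrow path.* This is clear if $\mathcal I$ changes. If it does not, a point that leads to the core belongs to the core.

2. *Each union $O_1\cup\dots\cup O_i$ is open.* Near $x$, either $\mathcal I$ is strictly larger or it is unchanged. In the second case, membership of the core persists, by deforming the initial point of a path. In particular, the pieces are Borel sets.

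3. *Narrow paths in a remainder last less than $1$, and the $\eta$-neighbourhood of a core lies in a single class.* The first claim is the definition. For the second, let $x,y$ lie in a core. A narrow path of duration $1$ from $x$ ends in the same level set. It can be continued, if necessary, into a covering ball containing $y$. Deforming it joins any point within $\eta$ of $x$ to any point within $\eta$ of $y$.

By property 1, a narrow path with both endpoints in $O_i$ stays in $O_i$.

*Step 3: norms on the pieces.*

Give each core the blocks of its class, and each remainder the single block $\mathbb R^n$. We claim that for every piece $O_i$ and each of its blocks there are $a=(\alpha_k,\log\beta_{kl})$ and $R$ such that

$$\max_\Sigma\langle a,\sigma\rangle<-c,\qquad\|\Psi(\gamma)\|\le Re^{\langle a,S(\gamma)\rangle}\quad\text{for all narrow paths in }O_i. \tag{9}$$

For a remainder, take $\alpha_k=-c-1$ and $\beta_{kl}=1$, and use property 3.

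The closure of a core is a compact subset of its class. By insertion, deformation and compactness, its points can be joined to and from $x_*$ by paths with uniformly bounded $S$ that use mode $1$ at $x_*$. These complete any narrow path in the core to a loop. In doing so they change $S$ by a bounded amount and $\|\Psi\|$ by a bounded factor. So (9) follows from Step 1. We take one $R$ for all pieces and blocks.

For $y\in O_i$ and $w\in W_m$, define

$$G^{i,m}_k(y,w)=\sup_\gamma e^{-\langle a,S(\gamma)\rangle}|\Psi(\gamma)w|,$$

where $\gamma$ ranges over the narrow paths in $O_i$ that start at $y$ in mode $k$. Sufficiently short paths from $y$ stay in $O_i$, by properties 1 and 2. Hence $G_k=G^{i,m}_k$ is a norm in $w$, and

$$|w|\le G_k(y,w)\le R|w|. \tag{10}$$

Deforming the initial point shows that $G_k$ is lower semicontinuous in $y\in O_i$, hence measurable. Inserting an initial mode $k$ gives

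$$G_l(y,w)\le\beta_{kl}G_k(y,w). \tag{11}$$

If $\gamma$ is a narrow path in $O_i$ from $y$ to $y'$, of duration $h$ and entirely in mode $k$, concatenation gives

$$G_k(y',\Psi(\gamma)w)\le e^{\alpha_kh}G_k(y,w). \tag{12}$$

*Step 4: smoothing.*

Choose $\varepsilon>0$ with $\max_\Sigma\langle a,\sigma\rangle+\varepsilon<-c$ for all the finitely many vectors $a$ in (9). Choose $0<\delta<\eta$ such that $L\delta<\theta'-\rho'$ and

$$R\|A(y,k)-A(x,k)\|\le\varepsilon\qquad(x\in C,\ |y-x|\le\delta).$$

Let $\zeta_i\ge0$ be smooth and positive exactly on the open ball of radius $\delta/i$ about $0$. Since the radii decrease, there is $R_1\ge1$ with

$$\zeta_i+|\nabla\zeta_i|\le R_1\zeta_j\qquad(j<i). \tag{13}$$

Order the pairs $(i,m)$ lexicographically, and define

$$V^{i,m}_k(x,v)=\int_{O_i}\zeta_i(y-x)\,G^{i,m}_k(y,P_mv)\,dy,$$

where $P_m$ refers to the blocks of $O_i$. These are locally Lipschitz, smooth in $x$ and seminorms in $v$. They inherit (11). By (10),

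$$\sum_mV^{i,m}_k(x,v)\ge|v|\int_{O_i}\zeta_i(y-x)\,dy. \tag{14}$$

For $x\in C$, their total sum is thus at least $R_1^{-1}|v|\int\zeta_J$. The upper bound in (2) follows from (10).

It remains to prove the differential inequality in (6). Fix $x\in C$, $|u|\le\rho'$, $k$ and $v$, and put $g=f(x,k)+u$ and $A=A(x,k)$. Then

$$V^{i,m}_k(x+hg,v+hAv)=\int_{\{y:\,y+hg\in O_i\}}\zeta_i(y-x)\,G^{i,m}_k\big(y+hg,P_m(v+hAv)\big)\,dy .$$

For $|y-x|\le\delta$, the segment $y+tg$, $0\le t\le h$, has input at most $\rho'+L\delta+O(h)$ in mode $k$. It is narrow for small $h$, uniformly in $y$. Hence only points $y$ in $O_i$ or in $O^-=\bigcup_{j<i}O_j$ contribute.

First let $y\in O_i$. If $O_i$ is a core, then $x$ lies in its class, since $\delta<\eta$. So $A$ is block triangular for either kind of piece, and

$$P_m(v+hAv)=(I+hA^m(x,k))P_mv+h\sum_{m'<m}P_mAP_{m'}v .$$

The segment has $\Psi=I+hA^m(y,k)+o(h)$, uniformly in $y$. By (10), (12) and the choice of $\delta$, these points contribute at most

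$$(e^{\alpha_kh}+\varepsilon h)V^{i,m}_k(x,v)+hRL\sum_{m'<m}V^{i,m'}_k(x,v)+o(h).$$

Next let $y\in O^-$. By property 1, the function $\mathbf 1_{O^-}(y)-\mathbf 1_{O^-}(y+hg)$ is nonnegative for $|y-x|\le\delta$. It equals $1$ at the contributing points. Their total weight is therefore at most

$$\int_{O^-}\big[\zeta_i(y-x)-\zeta_i(y-x-hg)\big]dy\le h|g|\int_{O^-}|\nabla\zeta_i(y-x)|\,dy+o(h).$$

By (10), (13) and (14), they contribute at most

$$h|g|RR_1\sum_{j<i}\sum_{m'}V^{j,m'}_k(x,v)+o(h).$$

Since $g$ is bounded, adding the two contributions proves (6) with $\alpha_k+\varepsilon$ in place of $\alpha_k$. As $\sum p_k=1$, the resulting rate exceeds $c$. ∎

Since $c$ is arbitrary, cascades certify every rate below the worst-case one. The equivalence of (a) and (c) also shows that exponential convergence under vanishing inputs implies a common rate under small persistent inputs.

We now return to state-independent norms. A condition on $A(x,k)$ alone is unaffected by $u$, so on $\mathbb R^n$ it proves stability for every input. The following theorem characterises that property.

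**Theorem 3.** *Suppose that $\mathcal H_{1,3}$ hold, $C=\mathbb R^n$, and the Jacobians are bounded. Let $W_1,\dots,W_{\bar m}$ be the blocks of $\{A(x,k):x\in\mathbb R^n,\ 1\le k\le K\}$, and let $c\ge0$. The following are equivalent.*

*(a) For the unit ball $B$, $\lambda(B)<-c$ for every $\Sigma$-signal and every input.*

*(b) On each block $W_m$ there are norms $|\cdot|_1,\dots,|\cdot|_K$, with matrix measures $\mu_k$, and constants $\alpha_k$, $\beta_{kl}>0$, all depending on $m$, such that*

$$\sup_x\mu_k(A^m(x,k))\le\alpha_k,\qquad|\cdot|_l\le\beta_{kl}|\cdot|_k,\qquad\max_\Sigma\Big[\sum_k\alpha_kp_k+\sum_{k\ne l}q_{kl}\log\beta_{kl}\Big]<-c .$$

*When they hold, (1) is $\delta$EAS with a common rate greater than $c$ for all these signals and inputs.*

**Proof.** Under (b), the seminorms $V^m_k(v)=|P_mv|_k$ form a modal cascade with arbitrary margin, because the off-diagonal blocks are bounded. The proof of Corollary 1 applies to every input. It gives (a) and the final statement.

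Assume (a), and use $(\mathbb R^n,\infty)$-paths. There is one class, and we take $x_*=0$. If (I) failed on some block, the construction in Step 1 above, with $x_j=0$ and $B$ in place of $C$, would contradict (a). So (I) holds on every block.

Any path can be completed to a loop by two straight segments of duration $1$ in mode $1$. Thus the estimate (9) holds for all paths. Define

$$|w|_k=\sup_\gamma e^{-\langle a,S(\gamma)\rangle}|\Psi(\gamma)w|,$$

taking all paths with first mode $k$ and any initial point. This is a norm, and insertion gives $|\cdot|_l\le\beta_{kl}|\cdot|_k$.

Before any such path, we may rest at an arbitrary point $x$ for a time $h$ in mode $k$, and then move to the initial point of the path in an arbitrarily short time. Since the Jacobians are bounded, this gives

$$|e^{hA^m(x,k)}w|_k\le e^{\alpha_kh}|w|_k .$$

Letting $h\to0$ proves $\mu_k(A^m(x,k))\le\alpha_k$. ∎

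**Remark 2.** With one block, (b) is the finite-mode condition of Lu and di Bernardo, imposed on $\Sigma$. It is then necessary and gives the optimal rate. If the modes are affine, differences of solutions do not depend on $u$, so Theorem 3 characterises the unforced system.

For average dwell time, signals with a finite $N_0$ are already enough.

**Corollary 2.** *Under the hypotheses of Theorem 3, fix $\tau>0$. System (1) is $\delta$EAS with a common rate greater than $c$, for all inputs and all signals of average dwell time $\tau$, if and only if each block carries norms and constants $\alpha$, $\beta\ge1$ with*

$$\sup_{x,k}\mu_k(A^m(x,k))\le\alpha,\qquad|\cdot|_l\le\beta|\cdot|_k,\qquad\alpha+\tau^{-1}\log\beta<-c .$$

**Proof.** The condition is Theorem 3(b) for $\Sigma_\tau$, so it is sufficient. For necessity, it is enough to exclude (II).

Suppose that (II) holds. Extend each loop in $\mathcal L$ by a rest at $0$ in mode $1$, lasting $\varepsilon\tau T$. An extended loop of duration $T'$ has at most $T'/\tau$ switches. Every concatenation of these finitely many loops therefore has average dwell time $\tau$. The extended loops satisfy (8) with $\varepsilon(1+L\tau)$ in place of $\varepsilon$. For small $\varepsilon$, Lemma 4 contradicts the assumed common rate. ∎

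## 6 Examples

**One level is not enough.** Let

$$f(x,1)=-x,\qquad f(x,2)=-2\sin x,\qquad C=[-5\pi/2,5\pi/2],\qquad|u|\le1/4 .$$

Let $\Sigma$ be the single point $p_1=p_2=1/2$, $q_{12}=q_{21}=q$, for any $q\ge0$. Put

$$V^1=\max(|x|-1/2,0)^{30}|v|,\qquad V^2=\psi(x)|v|,$$

where $\psi\ge0$ is smooth, equals $1$ on $[-3/4,3/4]$ and vanishes outside $[-1,1]$. Both modes use these seminorms, so all transaction coefficients equal $1$.

For $|x|>1/2$, consider $\operatorname{sgn}(x)(f+u)/(|x|-1/2)$. In mode $1$ it is at most $-1$. In mode $2$ it is negative for $|x|\le3$ and at most $9/10$ for $|x|\ge3$. Thus we may take $\alpha^1_1=-31$ and $\alpha^1_2=29$.

On $[-1,1]$ both Jacobians are at most $-1$, and $V^1\ge4^{-30}|v|$ wherever $\psi'\ne0$. Thus we may take $\alpha^2_1=\alpha^2_2=-1$, with a suitable $M$. Corollary 1 gives $\delta$EAS with every rate below $1$.

The theorem of Lu and di Bernardo fails on $C$ for every $\Sigma$-signal and every choice of uniformly equivalent time-varying norms. Its hypotheses would force decay of the solutions of $\dot v=A(\pi,r(t))v$, which grow with exponent $1/2$.

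One state-dependent norm per mode fails as well. The equilibria $0$ of mode $1$ and $\pi$ of mode $2$ force $\alpha_1\ge-1$ and $\alpha_2\ge2$, while $\beta_{12}\beta_{21}\ge1$. Since $n=1$, no splitting into subspaces is available.

**Inputs cannot be omitted from Theorem 2.** Add a third mode $f(x,3)=\pi-x$, and let $\Sigma$ be the single point $p=(1/2,1/2,0)$, $q=0$. The set $C$ remains invariant for $|u|\le1/4$. We show that the unforced system is $\delta$EAS for every $\Sigma$-signal, although it has no modal cascade of positive rate, even with margin $0$.

Let $u=0$. The interval $(-1,\pi)$ is forward invariant. Outside it, the derivative of $\log|x|$ in the three modes is at most $-1$, $2/\pi$ and $0$, respectively. The average of these bounds is negative. Both endpoints of $C$, and hence all of $C$, are therefore mapped into a compact part of $(-1,\pi)$ in finite time.

On that interval put $y=\pi-x\in(0,\pi+1)$. The derivative of $\log(|v|/y)$ in the three modes is

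$$-\frac\pi y,\qquad\frac{2(y\cos y-\sin y)}y\le0,\qquad0 .$$

The middle inequality holds because $y\cos y-\sin y$ starts at $0$, decreases up to $\pi$, then increases, and is still negative at $\pi+1$. Since $\pi/(2\pi+2)>1/3$, the system is $\delta$EAS with rate $1/3$.

Now take any modal cascade, and let $\iota(x)$ be its first nonzero level at $x$. By (6), this does not depend on the mode. By Lemma 1, $\iota$ cannot decrease along solutions. By continuity, $\iota(x')\le\iota(x)$ for $x'$ near $x$.

Mode $3$ carries $0$ arbitrarily close to $\pi$, and mode $1$ carries $\pi$ arbitrarily close to $0$. Hence $\iota(0)=\iota(\pi)=:i$. All earlier levels vanish at both points, so (6) gives $\alpha^i_1\ge-1$ and $\alpha^i_2\ge2$. The rate of the cascade is therefore at most $-1/2$.

## 7 Conclusions

The averaged inequality of Lu and di Bernardo becomes exact when it is imposed separately on the levels of a cascade of seminorms. For finitely many modes on a robustly invariant compact convex set, it characterises incremental exponential stability under prescribed switching averages and small inputs, with the optimal rate. The levels separate both the recurrent regions of the state space and the irreducible blocks of the Jacobian. For bounded Jacobians and arbitrary inputs, only the second separation is needed.

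The converse results are existence statements. They do not assert that the seminorms are quadratic, and they do not cover a continuum of modes.
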